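\documentclass[a4paper,12pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\alin}{\alpha^{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Replica symmetry at all temperatures]{When is the compensated Sherrington-Kirkpatrick model with general spins replica symmetric at all temperatures?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carmona proved the replica-symmetric formula at high temperature for the Sherrington-Kirkpatrick model with symmetric spins in $[-1,1]$, each Boltzmann factor being compensated by the self-overlap. We study when the restriction on the temperature can be removed in this model.
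\begin{itemize}
\item For every nondegenerate symmetric spin law we identify the critical field $h_\infty\in[0,\infty]$ above which the formula holds at all sufficiently low temperatures.
\item If the law has a density near $0$ which is monotone on each side, $h_\infty$ is finite exactly when this density is positive and Lipschitz at the point $0$. It vanishes for uniform spins and equals $(\frac{2}{\pi\sqrt3}-\frac13)^{1/2}$ for triangular spins.
\item For a class of laws which contains the uniform law and some purely atomic laws, the formula holds at \emph{every} temperature once the field exceeds a constant depending only on the law.
\end{itemize}
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu\ne\delta_0$ be a symmetric probability measure on $[-1,1]$. The overlap of two configurations $\sigma,\tau\in[-1,1]^n$ is $q_{12}(\sigma,\tau)=\frac1n\sum_i\sigma_i\tau_i$, and the Sherrington-Kirkpatrick Hamiltonian $H_n$ is the centered Gaussian process with covariance $nq_{12}^2$. For $t>0$ and an external field $h\ge0$, Carmona~\cite{Ca} considered the free energy
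$$\alpha_n(t,h)=\frac1n\E\log\int e^{\sqrt tH_n(\sigma)+h\sum_i\sigma_i-\frac t2nq_{12}^2(\sigma,\sigma)}\,d\mu^{\otimes n}(\sigma)\,.$$
The last term of the exponent is the compensation, now usually called the self-overlap correction. As in~\cite{Ca}, the inverse temperature is $\beta=\sqrt{2t}$.

We write $\br{\cdot}_{s,u}$ for the average under the probability measure proportional to $e^{u\sigma-s\sigma^2/2}d\mu(\sigma)$, and $g$ for a standard Gaussian variable. Put
\begin{align*}
\phi_s(u)&=\log\int e^{u\sigma-s\sigma^2/2}d\mu(\sigma)\,,&\alin(x)&=\E\,\phi_x(h+\sqrt xg)\,,\\
q(x)&=\E\,\phi_x'(h+\sqrt xg)^2\,,&A(x)&=\E\,\phi_x''(h+\sqrt xg)^2\,.
\end{align*}
The \emph{replica-symmetric formula} is the identity
\begin{equation}\label{eq:rs}
\lim_{n\to\infty}\alpha_n(t,h)=\min_{x\ge0}\Big(\alin(x)+\frac{x^2}{8t}\Big)\,.
\end{equation}
Every minimizer solves $x=2tq(x)$. We denote by $\RS(h)$ the set of those $t>0$ for which \eqref{eq:rs} is true.

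Using the replica coupling of Guerra and Toninelli~\cite{GT}, Carmona showed that for some $t_c>0$ and all $t\le t_c$, the equation $x=2tq(x)$ has a single solution and $t\in\RS(h)$. How large can $t_c$ be? For $\pm1$ spins the answer is known. Toninelli~\cite{To} proved that the Almeida-Thouless condition $2tA(x)\le1$ of~\cite{AT} is necessary, and Lopatto~\cite{Lo} that it is sufficient. In each fixed field this condition fails for large $t$. For general spins the limit is given by a Parisi formula, due to Panchenko~\cite{Pa} without the compensation and to H.-B.~Chen~\cite{Ch} with it (see also~\cite{MP}). Outside the classical model, local stability conditions need not imply replica symmetry~\cite{Pa,MS}.

We show that $t_c$ can be infinite, and we identify what prevents this for other laws. Define $h_\infty=h_\infty(\mu)\in[0,\infty]$ by
\begin{equation}\label{eq:hinf}
h_\infty^2=\limsup_{x\to\infty}\;x\left(\frac{x\,\E\,\phi_x''(\sqrt xg)^2}{\E\,\phi_x'(\sqrt xg)^2}-1\right).
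\end{equation}
The quantity in parentheses is nonnegative by the Gaussian Poincar\'e inequality.

\begin{theorem}\label{thm:field}
Let $\mu\ne\delta_0$ be any symmetric law on $[-1,1]$.

1) If $h>h_\infty$, then $\RS(h)$ contains all sufficiently large $t$.

2) If $h<h_\infty$ or $h=0$, then \eqref{eq:rs} fails for arbitrarily large $t$.
\end{theorem}

The case $h=h_\infty>0$ is not decided here. The critical field measures the regularity at the origin of $F(r)=\frac12\mu([-r,r])$.

\begin{theorem}\label{thm:value}
1) If $F(r)=\rho r+O(r^2)$ as $r\downarrow0$, with $\rho>0$, then $h_\infty<\infty$. If moreover $F(r)=\rho(r+\frac c2r^2)+o(r^2)$, then
$$h_\infty=|c|\sqrt{\frac2{\pi\sqrt3}-\frac13}\approx0.185\,|c|\,.$$

2) If $h_\infty<\infty$, then $\int e^{-\sigma^2/(2r^2)}d\mu=\sqrt{2\pi}\,\rho r+O(r^2)$ for some $\rho>0$.

3) Suppose that $\mu$ has a density $p$ on some interval $(-\delta,\delta)$, and that $p$ is monotone on $(0,\delta)$. Then $h_\infty<\infty$ if and only if $p(r)=\rho+O(r)$ as $r\downarrow0$, for some $\rho>0$.
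\end{theorem}

Thus $h_\infty=0$ for the uniform law and $h_\infty\approx0.185$ for the density $1-|\sigma|$. For a density proportional to $1-|\sigma|^\theta$ with $0<\theta<1$, and for a law with an atom or a gap at $0$, $t_c$ is finite in every field. In the other direction we have the following result.

\begin{theorem}\label{thm:all}
Assume that $F(r)=\rho r+O(r^2)$ with $\rho>0$, and that for some $\kappa,N>0$,
\begin{equation}\label{eq:thick}
\mu(I)\ge\kappa|I|^N\quad\text{for every interval }I\subset[-1,1]\,.
\end{equation}
There exists $h_0=h_0(\mu)$ such that for all $h\ge h_0$ and all $t>0$, the equation $x=2tq(x)$ has a unique solution $x$, and
$$\lim_{n\to\infty}\alpha_n(t,h)=\alin(x)+\frac{x^2}{8t}\,.$$
\end{theorem}

This is the main theorem of~\cite{Ca} with $t_c=+\infty$. It covers uniform spins, the example proposed there. It also covers the purely atomic law proportional to
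$$\sum_{k\ge1}k^{-2}(\delta_{1/k}+\delta_{-1/k})+\sum_{k\ge1}\sum_{|j|\le k}k^{-3}(j/k)^2\,\delta_{j/k}\,.$$
Indeed, the first sum gives mass $2r+O(r^2)$ to $[-r,r]$, while the second gives it mass $O(r^2)$ and satisfies \eqref{eq:thick} with $N=5$. Among laws which satisfy \eqref{eq:thick} and the assumption of Theorem~\ref{thm:value}.3, the three theorems give a complete answer: $t_c=+\infty$ in some field if and only if the density is positive and Lipschitz at $0$.

In general $\RS(h)$ need not be an interval.

\begin{corollary}\label{cor}
1) For every $\mu$ and $h$, $(0,\frac12]\subset\RS(h)$. No larger constant works for all $\mu$ and $h$.

2) For uniform spins and small $h>0$, \eqref{eq:rs} holds for $t\le\frac12$, fails at $t=5$, and holds again for all large $t$.

3) There is a symmetric unimodal density on $[-1,1]$, bounded above and below by positive constants, for which $\RS(h)$ and its complement are both unbounded for every $h>0$.
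\end{corollary}

Part 1 is a routine consequence of the Parisi formula, included for comparison.

\medskip

The mechanism is the following. The substitution $z=(2t)^{1/4}\sigma$ removes $t$ from the interaction, magnifies $\mu$ around $0$, and turns the field into $h(2t)^{-1/4}$. The compensation is essential for this, and we claim nothing about the uncompensated model. If the magnified law approaches Lebesgue measure, the limit is a spherical model in its marginally stable phase. Two small effects then compete: the field stabilizes the replica-symmetric solution, and any departure from Lebesgue measure destabilizes it. They have the same order when the density has a corner at $0$. The main step in the converse direction is a rigidity statement (Proposition~\ref{prop:rigid}): the Almeida-Thouless condition at all large $x$ forces the magnified law to approach Lebesgue measure, with no prior assumption of regularity.

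Replica symmetry at all temperatures is classical for the spherical model~\cite{KTJ}, and it is also known for log-concave Gibbs measures~\cite{BPS}. The models of Theorem~\ref{thm:all} have no rotation invariance and need not be log-concave. Manai and Warzel~\cite{MW} found a phase boundary ending at a finite \emph{transverse} field in the compensated quantum model. We know of no earlier result of this kind for the model of~\cite{Ca}.

Section~\ref{sec:lin} contains the one-spin analysis and proves Theorem~\ref{thm:value}. Section~\ref{sec:sk} proves the other results by means of a criterion of standard type, which is derived from the Parisi formula in Section~\ref{sec:frame}.

\section{The linear model at large variance}\label{sec:lin}

The function $\alin(x)$ is the free energy of independent spins in a Gaussian field of variance $x$. We have $0<\phi_s''\le1-\phi_s'^2$ and
\begin{equation}\label{eq:pde}
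\partial_s\phi_s+\tfrac12(\phi_s''+\phi_s'^2)=0\,.
\end{equation}
Gaussian integration by parts then gives
\begin{equation}\label{eq:dq}
\frac{d\alin}{dx}=-\frac{q(x)}2\,,\qquad\frac{dq}{dx}=\E\big[(\phi_x''^2-2\phi_x'^2\phi_x'')(h+\sqrt xg)\big]\le A(x)\,.
\end{equation}

For $x>0$, let $\nu_x$ be the law of $z=\sqrt x\sigma$ under $\br{\cdot}_{x,0}$, and set
$$\psi(y)=\log\int e^{yz}d\nu_x(z)\,,\qquad f(y)=f_x(y)=\psi'(y)=\sqrt x\,\phi_x'(\sqrt xy)\,.$$
The function $f$ is odd, bounded and strictly increasing. Throughout the paper $\eta=h/\sqrt x$ and $Y=\eta+g$. With $b=xq(x)$ we have, at fixed $h$,
\begin{equation}\label{eq:b}
\begin{gathered}
b=\E f(Y)^2\,,\qquad x^2A(x)=\E f'(Y)^2\,,\\
x\frac{db}{dx}=b+\E f'(Y)^2-2\E\big[f(Y)^2f'(Y)\big]\,.
\end{gathered}
\end{equation}

Let $\DD(k)=\E[k'(g)^2-k(g)^2]$ and $D(x)=\DD(f_x)$. By integration by parts, $\DD(k)$ is unchanged when a multiple of $y$ is added to $k(y)$. Write $f(y)=\ell y+\eps(y)$ with $\ell=\E f'(g)$. The Hermite expansion of $\eps$ starts at degree $3$, so that
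\begin{equation}\label{eq:eps}
\E[\eps(g)^2+\eps'(g)^2]\le2\DD(\eps)=2D(x)\,.
\end{equation}
In particular $D(x)>0$, because $f$ is not linear.

Let $L(x)=\int e^{-x\sigma^2/2}d\mu$. We call $\mu$ \emph{flat} if $L(\theta x)/L(x)\to\theta^{-1/2}$ as $x\to\infty$, for every $\theta>0$. Since $L(x)=2\int_0^\infty F(z/\sqrt x)\,ze^{-z^2/2}dz$, this is the case when $F(r)\sim\rho r$ with $\rho>0$. Constants $C$ may depend on $\mu$.

\begin{proposition}\label{prop:flat}
Assume that $\mu$ is flat.

1) For all $p\ge1$, $x>0$ and $y\in\R$, $\br{|\sqrt x\sigma|^p}_{x,\sqrt xy}\le C_p(1+|y|)^p$. Hence each derivative of $f_x$ is bounded by a polynomial in $y$, uniformly in $x$.

2) As $x\to\infty$, $f_x(y)\to y$ locally uniformly, together with all derivatives. Hence $D(x)\to0$ and $h_\infty^2=\limsup xD(x)$.

3) If $x\to\infty$ and $\eta\to0$, where $h>0$ may vary, then
$$x^2A(x)-xq(x)=(1+o(1))D(x)-(1+o(1))\eta^2\,.$$
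\end{proposition}

\begin{proof}
1) For $\lambda<\frac12$,
$$\int e^{\lambda z^2}d\nu_x=\frac{L((1-2\lambda)x)}{L(x)}\longrightarrow\E e^{\lambda g^2}\,.$$
So $K=\sup_{x>0}\int e^{z^2/4}d\nu_x$ is finite. As $\psi\ge0$ and $yz\le z^2/8+2y^2$, we get $\br{e^{z^2/8}}_{x,\sqrt xy}\le Ke^{2y^2}$. Markov's inequality gives the moment bounds. The derivatives of $f$ are cumulants of $z$ under this measure.

2) By the same limit and symmetry, $\nu_x$ converges weakly to the standard Gaussian law. Since $K<\infty$, the integrals $\int z^ke^{yz}d\nu_x$ converge locally uniformly in $y$. For the last assertion, note that the expression in \eqref{eq:hinf} is $xD(x)/\E f(g)^2$.

3) Integration by parts gives $\E[\eps'(Y)-Y\eps(Y)]=-\eta\,\E\eps(Y)$. Therefore
$$x^2A(x)-xq(x)=-\ell^2\eta^2-2\ell\eta\,\E\eps(Y)+\E[(\eps'^2-\eps^2)(Y)]\,,$$
and $\ell\to1$. Since $\eps$ is odd, \eqref{eq:eps} yields
$$\E\eps(Y)=e^{-\eta^2/2}\E[\eps(g)\sinh\eta g]=O(\eta\sqrt{D(x)})=o(\eta)\,.$$
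The last term equals $\E[(\eps'^2-\eps^2)(g)\,e^{-\eta^2/2}\cosh\eta g]$. On $\{|g|\le\eta^{-1/2}\}$ the weight $e^{-\eta^2/2}\cosh\eta g$ is $1+O(\eta)$. By 1), the complement contributes $O(\eta^3)$, with or without the weight. Using \eqref{eq:eps} again, this term is $(1+O(\eta))D(x)+O(\eta^3)$.
\end{proof}

When $x=2tq(x)>0$, the Almeida-Thouless condition reads $xA(x)\le q(x)$. Only flat laws can satisfy it for all large $x$.

\begin{proposition}\label{prop:rigid}
If $\limsup_{x\to\infty}xA(x)/q(x)\le1$ for some fixed $h\ge0$, then $\mu$ is flat. In particular $\mu$ is flat whenever $h_\infty<\infty$.
\end{proposition}

\begin{proof}
All limits are taken as $x\to\infty$. Let $c_k$ be the coefficients of $f(\eta+g)$ in the orthonormal Hermite basis. Then $b=\sum c_k^2$, $\E f'(Y)^2=\sum kc_k^2$, and $c_1=\E f'(Y)>0$. Because $f$ is odd, $c_0=\E[f(Y)\tanh\eta Y]$, whence $c_0^2\le b\eta^2(1+\eta^2)=o(b)$. The assumption now gives
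$$\sum_{k\ge2}(k-1)c_k^2\le c_0^2+o(b)=o(b)\,.$$
With $a=\sqrt b$, it follows that
\begin{equation}\label{eq:nearlin}
\frac{f(Y)}a\to g\ \text{ and }\ \frac{f'(Y)}a\to1\ \text{ in }L^2\,,\qquad\frac{\psi(y)}a\to\frac{y^2}2\quad(y\in\R)\,.
\end{equation}
The third limit comes from the first by integration, the density of $Y$ being locally bounded below. At this stage $a$ could still tend to $0$ or to $\infty$, or oscillate.

\subsubsection*{Fact 1: $a$ stays bounded}
By \eqref{eq:nearlin} and Fatou's lemma, $\E[f(Y)^2f'(Y)]\ge(1-o(1))a^3$. So \eqref{eq:b} gives
$$x\frac{db}{dx}\le b\big(2+o(1)-(2-o(1))a\big)\,.$$
For large $x$, the right side is negative whenever $a\ge2$.

\subsubsection*{Fact 2: the moments $v_j=\int z^jd\nu_x$ satisfy $v_4/v_2-3v_2\to0$}
By Fact 1 it suffices to argue along a sequence on which $a\to a_*\in[0,\infty)$. By \eqref{eq:nearlin}, for every real $y$,
$$\sum_{j\ge1}\frac{v_{2j}}a\frac{y^{2j}}{(2j)!}=\frac{e^{\psi(y)}-1}a\longrightarrow\sum_{j\ge1}\frac{a_*^{j-1}y^{2j}}{2^jj!}\,.$$
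The series on the left have nonnegative coefficients, so they are locally bounded in the complex plane. By Vitali's theorem their coefficients converge. Thus $v_2/a\to1$ and $v_4/a\to3a_*$, which proves the claim.

\smallskip

Differentiating $v_2=x\br{\sigma^2}_{x,0}$ and using Fact 2, we find
$$x\frac{dv_2}{dx}=v_2-\frac{v_4-v_2^2}2=v_2\big(1-v_2+o(1)\big)\,.$$
Hence $w=1/v_2$ solves $x\,dw/dx=1-(1+o(1))w$, which forces $w\to1$. Finally $x\,d\log L/dx=-v_2/2\to-\frac12$, and integration between $x$ and $\theta x$ shows that $\mu$ is flat.
\end{proof}

To compute $D(x)$, extend $F$ to an odd function on $\R$ and put $r=x^{-1/2}$.

\begin{proposition}\label{prop:exp}
Let $\mu$ be flat. Suppose that along a sequence $r\to0$,
$$F(rz)=\rho_r\,r\,\big(z+rG_r(z)\big)\,,\qquad\rho_r>0\,,\qquad|G_r(z)|\le C(1+|z|^3)\quad(z\in\R)\,.$$
Let $w_r(y)=\E[g\,G_r(y+g)]$. Along this sequence, $f(y)-y\to0$ and $f'(y)\to1$ uniformly on $|y|\le x^{1/8}$, and
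$$xD(x)=\DD(w_r')+o(1)=O(1)\,.$$
If $G_r\to G$ pointwise, then $xD(x)\to\DD(w')$, where $w(y)=\E[g\,G(y+g)]$.
\end{proposition}

\begin{proof}
Almost everywhere, $F+\frac12$ is the distribution function of $\mu$. An integration by parts gives
$$e^{\phi_x(\sqrt xy)}=\sqrt{2\pi}\,e^{y^2/2}\,\E[g\,F(r(y+g))]=\sqrt{2\pi}\,\rho_r\,r\,e^{y^2/2}\,(1+rw_r(y))\,,$$
so that $f(y)-y=rw_r'(y)/(1+rw_r(y))$. Differentiating the Gaussian kernel shows that $w_r,w_r',w_r''$ are bounded by $C(1+|y|^3)$. On $|y|\le x^{1/8}=r^{-1/4}$ their products with $r$ are $O(r^{1/4})$, which gives the first assertion. On the same interval, $k(y)=(f(y)-y)/r$ satisfies
$$|k-w_r'|+|k'-w_r''|\le Cr(1+y^6)\,.$$
Now $xD(x)=\DD(k)$. By Proposition~\ref{prop:flat}.1 and the Gaussian tail, the event $\{|g|>r^{-1/4}\}$ contributes $o(1)$ to both $\DD(k)$ and $\DD(w_r')$. This proves the second assertion. The third follows by dominated convergence.
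\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
1) The law is flat and $|F(\sigma)-\rho\sigma|\le C\sigma^2$ on $\R$. Proposition~\ref{prop:exp} applies along every sequence, with $\rho_r=\rho$, so $h_\infty<\infty$. Under the finer assumption $G(z)=cz|z|/2$ and $w(y)=c\,\E|y+g|$. Thus $w'(y)=c(2\PP(g\le y)-1)$ and $w''(y)=c\sqrt{2/\pi}\,e^{-y^2/2}$. The variable $w'(g)$ is uniform on $[-|c|,|c|]$, and $\E e^{-g^2}=1/\sqrt3$. Hence $\DD(w')=c^2(\frac2{\pi\sqrt3}-\frac13)$.

\smallskip
2) Take $h=0$. The law is flat and $D(x)=O(r^2)$. By \eqref{eq:eps}, $\eps(g)$ and $\eps'(g)$ are $O(r)$ in $L^2$. We have $b=\ell^2+O(r^2)\to1$ and $\E f'(g)^2=b+O(r^2)$. Since $\E f(g)^4$ is bounded,
$$\E[f(g)^2f'(g)]=\ell b+\E[f(g)^2\eps'(g)]=b^{3/2}+O(r)\,.$$
Equation \eqref{eq:b} becomes
$$x\frac{db}{dx}=2b(1-\sqrt b)+O(r)=-(1+o(1))(b-1)+O(r)\,.$$
Then $u=\sqrt x(b-1)$ solves $x\,du/dx=-(\frac12+o(1))u+O(1)$, and so it is bounded. Therefore $b$ and $\ell$ are both $1+O(r)$. Integrating $d\alin/dx=-b/(2x)$, we obtain
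$$\alin(x)=-\tfrac12\log x+\text{const}+O(r)\,.$$
On the other hand
$$\alin(x)-\log L(x)=\E\psi(g)=\frac\ell2+2\int_0^\infty\eps(y)\PP(g>y)\,dy=\frac12+O(r)\,,$$
because $\PP(g>y)\le e^{-y^2/2}$. The claim follows from these two estimates.

\smallskip
3) The condition is sufficient by 1). Conversely, after decreasing $\delta$ if necessary, 2) gives
$$\int_0^{\delta/r}(p(rz)-\rho)\,e^{-z^2/2}dz=O(r)\,.$$
Letting $r\to0$ shows that $p(0+)=\rho$. The integrand then has constant sign, and the interval $[1,2]$ alone contributes at least $e^{-2}|p(r)-\rho|$ in absolute value.
\end{proof}

\section{The Sherrington-Kirkpatrick model beyond high temperature}\label{sec:sk}

Given $x\ge0$ and a Brownian motion $B$, let $X_s=h+B_s$ for $s\le x$, and $dX_s=\phi_s'(X_s)\,ds+dB_s$ for $s\ge x$. For $s\ge x$ put
$$\Gamma(s)=\E\,\phi_s'(X_s)^2\,,\qquad A(x,s)=\E\,\phi_s''(X_s)^2\,,$$
so that $\Gamma(x)=q(x)$ and $A(x,x)=A(x)$. The next statement is proved in Section~\ref{sec:frame}.

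\begin{proposition}\label{prop:crit}
1) For $s\ge x$,
$$\Gamma'(s)=A(x,s)\,,\qquad\partial_sA(x,s)=\E\big[(\phi_s'''^2-2\phi_s''^3)(X_s)\big]\,,$$
and $\E\br{G(\sigma)}_{s,X_s}$ does not depend on $s$, for every bounded $G$.

2) If $x=2tq(x)$, $2tA(x)\le1$, and $2t\Gamma(s)\le s$ for all $s\ge x$, then $t\in\RS(h)$. In particular this holds if $x=2tq(x)$ and $2tA(x,s)\le1$ for all $s\ge x$.

3) If $t\in\RS(h)$, the minimizer $x$ in \eqref{eq:rs} is unique and $2tA(x)\le1$.
\end{proposition}

Suppose that $\mu$ is flat and $s\ge x>0$. By Jensen's inequality, part 1) and Proposition~\ref{prop:flat}.1, $\|\phi_s'(X_s)\|_p\le C_p(1+\eta)/\sqrt x$. Integrating the drift, we get
\begin{equation}\label{eq:X}
\|X_s/\sqrt s\|_p\le C_p(1+\eta)\sqrt{s/x}\,.
\end{equation}
We first show that, close to the spherical limit, the Almeida-Thouless condition is sufficient.

\begin{proposition}\label{prop:at}
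Let $\mu$ be flat and $\eta_0>0$. There is $x_0$ such that if $x\ge x_0$, $h\le\eta_0\sqrt x$ and $xA(x)\le q(x)$, then $t=x/(2q(x))$ belongs to $\RS(h)$.
\end{proposition}

\begin{proof}
We must check that $2t\Gamma(s)\le s$ for $s\ge x$. Uniformly in $\eta\le\eta_0$, we have $\E f(Y)^2=1+\eta^2+o(1)$ and $\E f'(Y)=1+o(1)$. For large $x$, therefore,
$$\Gamma(s)\le\E\br{\sigma^2}_{x,X_x}=\frac1x\E[f(Y)^2+f'(Y)]\le3q(x)\,.$$
This settles the range $s\ge3x$. For $x\le s\le3x$,
$$s^3\,\partial_sA(x,s)=\E\big[(f_s''^2-2f_s'^3)(X_s/\sqrt s)\big]\,.$$
By \eqref{eq:X} and Proposition~\ref{prop:flat}, this tends to $-2$ as $x\to\infty$, uniformly in $s$ and $\eta$. Hence $2t\Gamma'(s)\le2tA(x)\le1$ on $[x,3x]$, while $2t\Gamma(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
1) The law is flat by Proposition~\ref{prop:rigid}. By Proposition~\ref{prop:flat},
$$\limsup_{x\to\infty}\,x\big(x^2A(x)-xq(x)\big)=h_\infty^2-h^2<0\,.$$
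So $x/(2q(x))\in\RS(h)$ for all large $x$, by Proposition~\ref{prop:at}. This function of $x$ is continuous and at least $x/2$, hence its values cover a half-line.

\smallskip
2) Suppose that $[t_0,\infty)\subset\RS(h)$. The minimizer $x(t)\in[0,2t]$ is then unique for $t\ge t_0$, hence continuous in $t$. We have $A(x(t))\le1/(2t)$, and $A$ is continuous and positive on $[0,\infty)$, so $x(t)\to\infty$. Thus $x(t)$ takes every large value, and $xA(x)\le q(x)$ for all large $x$. If $h=0$, this contradicts $D(x)>0$. If $h>0$, the law is flat by Proposition~\ref{prop:rigid}, and Proposition~\ref{prop:flat}.3 gives $xD(x)\le(1+o(1))h^2$. Hence $h_\infty\le h$.
\end{proof}

Theorem~\ref{thm:all} also requires the intermediate temperatures, at which the spins are not close to $0$. This is where \eqref{eq:thick} is used.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The law is flat, and $xD(x)$ is bounded for large $x$.

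\subsubsection*{Fact 1}
For $s>0$ and $u\in\R$, let $\bar u$ be the point of $[-1,1]$ nearest to $u/s$. Then
\begin{equation}\label{eq:loc}
s\,\br{(\sigma-\bar u)^2}_{s,u}\le C\log\big(2+\sqrt s\,|\bar u|\big)\,.
\end{equation}

Call the left side $V$. Since $V\le4s$, we may take $s$ large, and by symmetry $u\ge0$. For $u\ge s$, $V$ is nonincreasing in $u$, because $\sigma$ and $(1-\sigma)^2$ are negatively correlated under any law on $[-1,1]$. We may thus assume $0\le u\le s$. Put $y=u/\sqrt s=\sqrt s\,\bar u$. If $y\le s^{1/8}$, then $V=f_s'(y)+(f_s(y)-y)^2$ is bounded, by Proposition~\ref{prop:exp}. If $y>s^{1/8}$, we use Jensen's inequality, and then \eqref{eq:thick} for an interval of length $s^{-1/2}$ containing $\bar u$:
$$e^{V/2}\le\br{e^{s(\sigma-\bar u)^2/2}}_{s,u}=\Big(\int e^{-s(\sigma-\bar u)^2/2}d\mu\Big)^{-1}\le Cs^{N/2}\le Cy^{4N}\,.$$

\subsubsection*{Fact 2}
If $h$ is large enough, then for every $x>0$,
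\begin{equation}\label{eq:goal}
xA(x)<q(x)\qquad\text{and}\qquad\frac x{2q(x)}\in\RS(h)\,.
\end{equation}

Otherwise \eqref{eq:goal} fails along a sequence of pairs $(h,x)$ with $h\to\infty$. After passing to a subsequence we are in one of three cases.

\emph{(a) $\eta\to\eta_*<\infty$.} Then $x\to\infty$. If $\eta_*>0$, then $x^2A(x)-xq(x)\to-\eta_*^2$ by Proposition~\ref{prop:flat}. If $\eta_*=0$, its third part gives
$$x\big(x^2A(x)-xq(x)\big)\le C-(1+o(1))h^2\,.$$
In both situations $xA(x)<q(x)$ eventually, and Proposition~\ref{prop:at} yields \eqref{eq:goal}.

\emph{(b) $\lambda=\min(\eta,\sqrt x)\to\infty$.} Take $s=x$ and $u=h+\sqrt xg$ in \eqref{eq:loc}. Then $\sqrt x\,\bar u$ is the projection of $\eta+g$ on $[-\sqrt x,\sqrt x]$, so it is within $|g|$ of $\lambda$. Hence $\E(f(Y)-\lambda)^2=O(\log\lambda)$, and $xq(x)\sim\lambda^2$. Next, \eqref{eq:loc} implies
$$(s\phi_s''(u))^2\le C\big(1+\min(|u|/\sqrt s,\sqrt s)\big)\,.$$
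Together with \eqref{eq:X}, this gives $s^2A(x,s)\le C\lambda\sqrt{s/x}$, and so $x^2A(x,s)\le C\lambda$ for all $s\ge x$. Eventually
\begin{equation}\label{eq:sup}
x\sup_{s\ge x}A(x,s)<q(x)\,,
\end{equation}
and \eqref{eq:goal} follows from Proposition~\ref{prop:crit}.2.

\emph{(c) $x$ is bounded.} Since $1$ is in the support of $\mu$, $q(x)\to1$. From $0<\phi_s''\le1-\phi_s'^2$ we get $A(x,s)\le1-\Gamma(s)\le1-q(x)$. So \eqref{eq:sup} holds eventually, and \eqref{eq:goal} follows again.

Each case is contradictory, which proves Fact 2.

\smallskip

By \eqref{eq:dq} and \eqref{eq:goal}, $dq/dx<q(x)/x$. Moreover $q(0)>0$ and $q\le1$. The map $x\mapsto x/(2q(x))$ is therefore an increasing bijection of $(0,\infty)$ onto itself. This gives the uniqueness, and \eqref{eq:goal} gives $\RS(h)=(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
1) Since $A(x,s)\le1$, Proposition~\ref{prop:crit}.2 applies to any minimizer when $t\le\frac12$. If $t\in\RS(0)$, then Proposition~\ref{prop:crit}.3 and the inequality $D(x)>0$ force the minimizer to be $0$, so that
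\begin{equation}\label{eq:zero}
2t\Big(\int\sigma^2d\mu\Big)^2\le1\,.
\end{equation}
For $\pm1$ spins this is $t\le\frac12$.

\smallskip
2) Here $h_\infty=0$, so Theorem~\ref{thm:field} applies for every $h>0$. By \eqref{eq:zero}, $5\notin\RS(0)$. Both sides of \eqref{eq:rs} are $1$-Lipschitz in $h$, so $5\notin\RS(h)$ for small $h$.

\smallskip
3) Let $r_k=2^{-5^k}$, and take $p(\sigma)$ proportional to $1+\sum_{k\ge1}\sqrt{r_k}\,\mathbf 1_{\{|\sigma|\le r_k\}}$. This density is continuous at $0$, so the law is flat. As $p(0)-p(2r_k)\ge\sqrt{r_k}/C$, Theorem~\ref{thm:value}.3 gives $h_\infty=\infty$. The complement of $\RS(h)$ is thus unbounded.

Now take $r=r_k^2$, and let $\rho_r$ be the value of $p$ on $(r_{k+1},r_k]$. Then $|F(\sigma)-\rho_r\sigma|$ is at most $Cr_{k+1}=Cr^{5/2}$ for $|\sigma|\le r_k$, and at most $C|\sigma|$ everywhere. Hence
$$|G_r(z)|\le C\sqrt r+C|z|^3\,\mathbf 1_{\{|z|>r^{-1/2}\}}\,.$$
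Proposition~\ref{prop:exp}, with $G=0$, shows that $xD(x)\to0$ along $x=r_k^{-4}$. For fixed $h>0$ and large $k$, Propositions~\ref{prop:flat}.3 and~\ref{prop:at} give $x/(2q(x))\in\RS(h)$. So $\RS(h)$ is unbounded.
\end{proof}

\section{A framework for testing replica symmetry}\label{sec:frame}

It remains to prove Proposition~\ref{prop:crit}. The arguments below adapt known ones to the compensated model: the stochastic control representation of Auffinger and Chen~\cite{AC}, the optimality conditions of W.-K.~Chen~\cite{WC} and of Jagannath and Tobasco~\cite{JT}, and Toninelli's perturbation~\cite{To}. The measures $\br{\cdot}_{s,X_s}$ form a stochastic localization in the sense of Eldan~\cite{El}.

Let $m:[0,\infty)\to[0,1]$ be a nondecreasing right-continuous step function, with finitely many steps, equal to $1$ from some time $T$ on. Let $\Phi^m$ be the solution, given by the Cole-Hopf transformation on each step, of
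$$\partial_s\Phi^m+\tfrac12\big(\partial_u^2\Phi^m+m(s)(\partial_u\Phi^m)^2\big)=0\,,\qquad\Phi^m(s,\cdot)=\phi_s\quad(s\ge T)\,.$$
By \eqref{eq:pde} it does not depend on the choice of $T$, and $|\partial_u\Phi^m|\le1$. The Parisi formula states that
\begin{equation}\label{eq:parisi}
\lim_{n\to\infty}\alpha_n(t,h)=\inf_mP(m)\,,\qquad P(m)=\Phi^m(0,h)+\frac1{4t}\int_0^\infty s\,(1-m(s))\,ds\,.
\end{equation}
This is \cite[Theorem 1.1]{Ch} in dimension one, for $\xi(a)=ta^2$ and the spin law proportional to $e^{h\sigma}d\mu$. The infimum there is over increasing paths $\pi$ on $[0,1]$, and by continuity step paths suffice. Our $m$ is the distribution function of $2t\pi$ under Lebesgue measure, and the average over the Ruelle cascade is written in its usual recursive form~\cite[Chapter 2]{PaB}. For $m_x=\mathbf 1_{[x,\infty)}$ we have $P(m_x)=\alin(x)+x^2/(8t)$.

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
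1) Differentiating \eqref{eq:pde} and applying It\^o's formula, we find for $s\ge x$
$$d\phi_s'(X_s)=\phi_s''(X_s)\,dB_s\,,\qquad d\phi_s''(X_s)=\phi_s'''(X_s)\,dB_s-\phi_s''(X_s)^2\,ds\,.$$
This gives the two derivatives. If $k(s,u)=\br{G}_{s,u}$, both $e^\phi$ and $ke^\phi$ solve the backward heat equation. Hence $\partial_sk+\frac12\partial_u^2k+\phi_s'\,\partial_uk=0$, and $k(s,X_s)$ is a bounded martingale.

\smallskip
2) Let $\Phi=\Phi^{m_x}$ and $M_s=\partial_u\Phi(s,X_s)$, a martingale on $[0,\infty)$. Extend $\Gamma$ to $[0,x]$ by $\Gamma(s)=\E M_s^2$. For $s\le x$ we have $\Phi(s,u)=\E\phi_x(u+\sqrt{x-s}\,g)$, so Jensen's inequality gives $\Gamma'(s)=\E\,\partial_u^2\Phi(s,X_s)^2\le A(x)$.

Given $m$, take $T\ge x$ and put $X_s^m=h+B_s+\int_0^sm(v)M_v\,dv$. By It\^o's formula, the drift of $\Phi^m(s,X_s^m)$ is
$$m(s)\big(M_s\,\partial_u\Phi^m-\tfrac12(\partial_u\Phi^m)^2\big)\le\tfrac12m(s)M_s^2\,.$$
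Therefore
$$\Phi^m(0,h)\ge\E\phi_T(X_T^m)-\frac12\int_0^Tm\Gamma\,ds\,,$$
with equality for $m=m_x$, in which case $X^m=X$. By convexity of $\phi_T$ and the martingale property,
$$\E\phi_T(X_T^m)-\E\phi_T(X_T)\ge\E[M_T(X_T^m-X_T)]=\int_0^T(m-m_x)\Gamma\,ds\,.$$
Combining these inequalities,
\begin{equation}\label{eq:convex}
P(m)-P(m_x)\ge\frac12\int_0^T(m-m_x)(s)\Big(\Gamma(s)-\frac s{2t}\Big)ds\,.
\end{equation}
Since $\phi_T$ is strictly convex, the inequality is strict unless $X_T^m=X_T$ almost surely.

Under the assumptions of 2), $2t\Gamma(x)=x$ and $2t\Gamma'\le1$ on $[0,x]$. The two factors of the integrand are thus nonnegative on $[0,x)$ and nonpositive on $[x,T]$. So $m_x$ minimizes $P$, and \eqref{eq:parisi} gives \eqref{eq:rs}.

\smallskip
3) Let $x$ be a minimizer in \eqref{eq:rs}, so that $m_x$ minimizes $P$. Fix $s>x$ and $\theta\in(0,1]$, and let $m=\theta\mathbf 1_{[x,s)}+\mathbf 1_{[s,\infty)}$. With $W=\exp(\phi_s(h+B_s)-\phi_x(h+B_x))$,
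$$\Phi^m(0,h)=\alin(x)+\frac1\theta\,\E\log\E[W^\theta\mid B_x]\,.$$
We may differentiate in $\theta$, because $|\log W|\le|B_s-B_x|+(s-x)/2$. By \eqref{eq:pde} and Girsanov's theorem, $\E[W\mid B_x]=1$, and $W$ is the density of the law of $X$ with respect to that of $h+B$ on $[0,s]$. The derivative at $\theta=1$ is therefore
$$\E[W\log W]=\E[\phi_s(X_s)-\phi_x(X_x)]=\frac12\int_x^s\Gamma(v)\,dv\,.$$
As $P(m)$ is minimal at $\theta=1$, we obtain
\begin{equation}\label{eq:nec}
\int_x^s\Big(\Gamma(v)-\frac v{2t}\Big)dv\le0\qquad(s>x)\,.
\end{equation}
The integrand vanishes at $v=x$, so its right derivative there, $A(x)-1/(2t)$, is nonpositive.

Finally, let $x'>x$ and $m=m_{x'}$. The right side of \eqref{eq:convex} is nonnegative by \eqref{eq:nec}. The inequality \eqref{eq:convex} is strict, because $\E[M_T(X_T^m-X_T)]=-\int_x^{x'}\Gamma<0$. Hence $P(m_{x'})>P(m_x)$, and there cannot be two distinct minimizers.
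\end{proof}

\end{document}
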